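# Domain Generalization by Joint Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional regression approaches domain generalization by fitting a predictor in every source domain, with a kernel chosen for that domain, and regressing these predictors on embeddings of the input distributions. We determine the minimax cost of choosing the kernels from data. The rate is explicit in the number of domains, the sample size per domain, the number of kernels and two capacity exponents. It is sharp up to constants for kernel families of at least polynomial size, provided the embeddings are estimated accurately enough. The error caused by kernel selection decreases only with the square root of the number of domains, and averaging separately fitted predictors need not reduce it at all. We attain the optimal rate by selecting the kernels of all domains jointly.

## 1 Introduction

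Given $n$ examples from one distribution, choosing among $M$ kernels is cheap: validation adds a term of order $\log(M)/n$ to the risk. In domain generalization (Blanchard et al., 2011, 2021), there are $n$ examples from each of $N$ distributions $P^{(1)},\dots,P^{(N)}$, drawn from an environment $E$. The task is to learn a map $g$ from the input distribution of a new domain to a predictor for that domain. Holzleitner et al. (2023) learn $g$ by functional regression, and they point out that every source domain can then use its own kernel, found for instance by cross-validation.

This paper asks *how fast the excess risk of $g$ can decrease when every domain has its own unknown kernel.*

Existing theory does not answer this. The bound of Holzleitner et al. (2023) takes the kernels as given and assumes that the local estimates are unbiased. Analyses of regression on distributions (Szabó et al., 2016; Bachoc et al., 2023; Shang et al., 2026) work in one fixed reproducing kernel Hilbert space (RKHS). With a known kernel, local bias can be reduced by undersmoothing (Zhang et al., 2015). With data-driven tuning this can fail (Szabó and van Zanten, 2019), and in sparse models small bias forces large variance (Derumigny and Schmidt-Hieber, 2023). The closest minimax results concern linear functionals over nonconvex sets (Cai and Low, 2004), sums of Gaussian mean vectors most of which vanish (Collier and Dalalyan, 2017), and convex aggregation (Tsybakov, 2003).

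Our main idea is that a source domain should report a small *set* of predictors which contains a nearly unbiased one. One element of every set is then chosen by validating the combined model. We contribute the following.

- We give a new algorithm and a finite sample bound that needs no assumption of unbiasedness, independence of estimation errors, or coercivity.
- We prove a matching lower bound for all algorithms.
- We prove a general theorem on merging biased local learners, which applies to arbitrary function classes.
- We show that neither averaging local fits nor marginal transfer with a fixed kernel attains the optimal rate.

## 2 Background on Domain Generalization

### 2.1 Domain Generalization

Let $\mathcal X$ be an input space with a known reference probability measure $\nu$, and let $\mathcal Y=[-1,1]$. A domain is a distribution $P$ on $\mathcal X\times\mathcal Y$, with input marginal $P_{\mathcal X}$ and regression function $f_P(x)=\int y\,dP(y|x)$. Source domains are drawn independently from $E$, and each provides an i.i.d. labeled sample $\mathbf z^{(i)}=(x_{ij},y_{ij})_j$. A model $g$ maps marginals to predictors. Its idealized risk and excess risk are

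$$\mathcal E^\infty(g)=\iint (g(P_{\mathcal X})(x)-y)^2\,dP(x,y)\,dE(P),\qquad \Delta(g)=\mathcal E^\infty(g)-\inf_h\mathcal E^\infty(h).$$

The infimum is attained by $g^*(P_{\mathcal X})=\mathbb E[f_P\mid P_{\mathcal X}]$, and $\Delta(g)=\mathbb E\|g(P_{\mathcal X})-g^*(P_{\mathcal X})\|^2_{L^2(P_{\mathcal X})}$.

### 2.2 Marginal Transfer and Functional Regression

Marginal transfer (Blanchard et al., 2021) runs one kernel method on the inputs augmented by their empirical marginals. The algorithm of Holzleitner et al. (2023) has two steps. It first estimates each $f_{P^{(i)}}$ by ridge regression with a domain-specific kernel. It then runs a second ridge regression from the empirical kernel mean embeddings to these estimates. If the second problem has effective dimension $O(\lambda^{-c})$, their bound has order $N^{-1/(1+c)}$ for every $n$.

## 3 Problem

That bound rests on three assumptions, called (B2)–(B4) there. The covariance operator of the embeddings is coercive, the estimation errors are independent of the embeddings, and these errors have mean zero. The first cannot hold for a compact operator in infinite dimensions. The last removes the main difficulty, because both regularization and kernel selection create bias, and averaging over domains does not reduce bias.

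We drop all three assumptions, and we do not tell the learner which kernel belongs to which domain.

## 4 Summary of Results

### 4.1 Model

We keep the linear operator Ansatz, in the form

$$\mathbb E[f_P(x)\mid P_{\mathcal X}]=\langle\beta^*(x),\phi(P_{\mathcal X})\rangle,\qquad \phi(P_{\mathcal X})=\int\psi\,dP_{\mathcal X}.\tag{1}$$

Here $\psi$ is a known map into the unit ball of a separable Hilbert space $H$ with norm $|\cdot|$. The model of Holzleitner et al. (2023) corresponds, up to scaling, to $\psi(x')=\int k(\cdot,t)k(t,x')\,dt$ and $\beta^*(x)=\beta(x,\cdot)\in\mathcal H_k$.

Every $f_P$ lies in the unit ball of $\mathcal H_k$ for some unknown $k$ in a known family $\mathcal K$ of at most $M$ kernels. Each of these kernels has effective dimension $O(t^{-a})$.

In each source domain, $\phi'$ and $\phi''$ denote the means of $\psi$ over two further independent samples of $m\ge1$ inputs. If no unlabeled data are available, these are split off the labeled sample.

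### 4.2 New Algorithm

To simplify notation, the algorithm uses $2N$ domains with $2n$ labeled examples each. This changes the rates only by constant factors. Write $\|\cdot\|$ for the norm of $L^2(\nu)$, $\|\cdot\|_k$ for that of $\mathcal H_k$, and $[f]$ for $f$ clipped to $[-2,2]$. The constants $\kappa,R,C_0$ are specified in Section 5. Put

$$L=\log(3MnN),\qquad u=36L/n,\qquad v=u+u^{-a}/n.$$

**1. Candidate sets.** In each domain $i\le N$ and for each $k\in\mathcal K$, let $\hat f_k$ minimize $\frac1n\sum_{j\le n}(f(x_{ij})-y_{ij})^2+u\|f\|_k^2$. Let $\tilde f$ be the function $[\hat f_k]$ with the smallest squared error on the other $n$ examples. The domain reports

$$\mathcal F_i=\Big\{[\hat f_k+h]:\ k\in\mathcal K,\ \|[\hat f_k]-\tilde f\|^2\le C_0v,\ \|h\|_k\le1,\ \|h\|^2\le4\kappa u\Big\}.\tag{2}$$

**2. Functional regression.** Define $\hat Tw=\frac1N\sum_{i\le N}\langle w,\phi_i''\rangle\phi_i'$ and $A=(\hat T+\lambda)^{-1}$, with $A=0$ if the inverse does not exist. Each choice $\mathbf f\in\mathcal F_1\times\dots\times\mathcal F_N$ gives a slope

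$$\beta_{\mathbf f}(x)=\frac1N\sum_{i\le N}f_i(x)\,A\phi_i'.$$

**3. Joint validation.** Let $l$ run over the other $N$ domains. Put $\phi_l^\pm=(\phi_l'\pm\phi_l'')/2$ and $B=3R$, and let $\ell(t)=t^2-(|t|-B-1)_+^2$ be the Huber loss. Among the slopes $\beta_{\mathbf f}$, let $\hat\beta$ minimize

$$\begin{aligned}J(\beta)={}&\frac1{Nn}\sum_l\sum_{j\le n}\Big(\ell\big(\langle\beta(x_{lj}),\phi_l^+\rangle-y_{lj}\big)-\ell\big(\langle\beta(x_{lj}),\phi_l^-\rangle\big)\Big)\\&+\int\Big(\lambda|\beta(x)|^4+\frac\kappa N\sum_l\big(|\langle\beta(x),\phi_l^+\rangle|-B\big)_+^2\Big)d\nu(x).\end{aligned}$$

The output is $\hat g(P_{\mathcal X})(x)=\langle\hat\beta(x),\phi(P_{\mathcal X})\rangle$. The use of two replicates $\phi',\phi''$ is a classical correction for measurement error (Fuller, 1987).

### 4.3 Minimax Rate

Define

$$\eta=\frac Ln+\frac1{\sqrt n}\Big(\frac Ln\Big)^{\frac{1-a}2},\qquad \lambda_*=\max\Big\{N^{-\frac1{1+c}},\ \Big(\frac{\eta^2}N\Big)^{\frac1{2+c}}\Big\}.\tag{3}$$

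The algorithm has excess risk $O(\lambda_*)$ (Theorem 6). No algorithm has a better worst-case rate when $M$ is at least polynomial in $nN$ and $m\ge\lambda_*^{-c}$ (Theorem 7, which gives the precise range).

The rate $N^{-1/(1+c)}$ of Holzleitner et al. (2023) therefore survives kernel selection exactly when $\eta^2\lesssim N^{-1/(1+c)}$. For families of polynomial size this means, up to logarithms,

$$n\gtrsim N^{\frac1{(2-a)(1+c)}}.$$

*Remark 1.* For $c=0$ and polynomial $M$, the rate is $N^{-1}+n^{-1+a/2}N^{-1/2}$ up to logarithms. For $0<a<1$, the exponent $1-a/2$ exceeds the single-domain exponent $1/(1+a)$. It also exceeds the exponent $1/2$ that the Rademacher bound for convex combinations of kernels (Cortes et al., 2010) gives on pooled data.

## 5 Finite Sample Error Bounds

This section states the assumptions and results. Proofs are in Section 8.

### 5.1 Notation

For a kernel $k$ with integral operator $G_k$ on $L^2(\nu)$, the effective dimension is $\gamma_k(t)=\operatorname{Tr}(G_k(G_k+t)^{-1})$ (Caponnetto and De Vito, 2007). For the functional regression, put $T=\mathbb E[\phi\otimes\phi]$, $T_\lambda=T+\lambda$, and

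$$Q_\lambda=T_\lambda^{-1/2}\,\mathbb E[\phi'\otimes\phi']\,T_\lambda^{-1/2},\qquad\Gamma(\lambda)=(1+\|Q_\lambda\|_{\rm op})(1+\operatorname{Tr}Q_\lambda).$$

The function $\Gamma$ is nonincreasing. For $w\in H$, write $|w|_\lambda=|T_\lambda^{1/2}w|$ and $|w|_*=|T_\lambda^{-1/2}w|$.

The *width* of a set $\mathcal F$ of functions is

$$w_n(\mathcal F)=\sup\ \mathbb E\sup_{f\in\mathcal F}\sum_j\sigma_j\alpha_jf(x_j),$$

where the $\sigma_j$ are independent random signs. The outer supremum is over finite weight vectors with $\sum_j\alpha_j^2\le1/n$ and $\max_j|\alpha_j|\le1/n$, and over independent $x_j$ with $\nu$-densities at most $\kappa$. The choice of $n$ weights equal to $1/n$ gives the Rademacher complexity.

A *candidate set of width $w$* is a set $\mathcal F$ of functions $\mathcal X\to[-2,2]$, computed from a domain's labeled sample, with two properties. First, $w_n(\mathcal F)\le w$. Second, $\mathcal F$ contains an element $f^\circ$, depending on the sample and on $P$, such that

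$$\sup_x\big|\mathbb E[f^\circ(x)\mid P]-f_P(x)\big|\le N^{-1/2}.\tag{4}$$

The learner need not know which element this is.

All RKHSs are separable, and we make the usual measurability conventions. Minimizing $J$ up to an error $\lambda$ is sufficient. Constants $C$ depend only on $\kappa,R,c_1,c_2$ below.

### 5.2 Assumptions

- **(A1)** *Marginals.* The density $p_P=dP_{\mathcal X}/d\nu$ satisfies $1/\kappa\le p_P\le\kappa$.
- **(A2)** *Slope.* Eq. (1) holds with $\sup_x|\beta^*(x)|\le R$.
- **(A3)** *Kernels.* We have $|\mathcal K|\le M$. Every $k\in\mathcal K$ satisfies $k(x,x)\le1$ and $\gamma_k(t)\le c_1t^{-a}$ for $t>0$, where $a\in[0,1]$. For every $P$ there is $k\in\mathcal K$ with $\|f_P\|_k\le1$.
- **(A4)** *Functional regression.* $\Gamma(\lambda)\le c_2\lambda^{-c}$ for $0<\lambda\le1$, where $c\ge0$.

*Remark 2.* These parallel the assumptions (B1) and (A1)–(A5) of Holzleitner et al. (2023), whose exponents $c_3,c_6$ play the roles of $a,c$. There are two differences. The slope is bounded pointwise rather than in mean square, and $\Gamma$ measures the noise in the embeddings relative to $T_\lambda$.

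If $m\ge1/\lambda$, then $\Gamma(\lambda)\le6(1+\operatorname{Tr}TT_\lambda^{-1})$. If $H$ is finite-dimensional and $T\succeq tI$, then $\Gamma\le(1+1/t)^2$ for every $m$, so $c=0$. Assumption (A4) always holds with $c=2$.

### 5.3 Preliminaries

We use three published inequalities.

**Lemma 1.**

(i) (Talagrand's inequality; Klein and Rio, 2005.) *Let $Z=\sup_s\sum_js_j(X_j)$ with independent $X_j$. Suppose all $s_j(X_j)$ are centered and bounded in modulus by $b$, and $\sum_j\operatorname{Var}s_j(X_j)\le\sigma^2$ for all $s$. Then $Z\le2\mathbb EZ+C(\sigma\sqrt t+bt)$ with probability at least $1-e^{-t}$.*

(ii) (Rudi et al., 2015.) *Let $\Sigma$ be the uncentered covariance operator of a kernel bounded by one, and $\hat\Sigma$ its empirical version from $n$ i.i.d. points. If $u\ge\frac9n\log\frac n\delta$, then $\Sigma+u\preceq4(\hat\Sigma+u)$ with probability at least $1-\delta$.*

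(iii) (Contraction; Ledoux and Talagrand, 1991.) *If the functions $\ell_j$ are $K$-Lipschitz, then $\mathbb E\sup_{t\in S}\sum_j\sigma_j\ell_j(t_j)\le K\,\mathbb E\sup_{t\in S}\sum_j\sigma_jt_j$ for every bounded set $S$ of vectors.*

The next two lemmas are standard. The second is a form of Assouad's lemma (Tsybakov, 2009).

**Lemma 2.** *Let $1/N\le\rho\le\lambda$. Let $V_1,\dots,V_N$ be i.i.d. in a Hilbert space, with $\mathbb E|V_1|^2\le K^2N\rho$ and $|V_1|^2\le K^2/\lambda$. Then $\mathbb E|\frac1N\sum_i(V_i-\mathbb EV_i)|^4\le7K^4\rho^2$.*

**Lemma 3.** *Let $\omega$ be a uniform vector of signs. Suppose that flipping any one sign changes the law of the data by at most $1/8$ in Kullback–Leibler divergence. Then every estimator gets at least a quarter of the signs wrong with probability at least $1/6$.*

The key lemma concerns the first step of the algorithm.

**Lemma 4.** *Assume (A1) and (A3). For a sufficiently large $C_0=C_0(\kappa,c_1)$, Eq. (2) defines a candidate set of width $C\eta$.*

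### 5.4 Convergence Rates Results

The first theorem analyzes Steps 2 and 3 for arbitrary candidate sets.

**Theorem 5 (Merging).** *Assume (A1) and (A2), and let the domains use a common rule that produces candidate sets of width $w$. If $\Gamma(\lambda)/N\le\rho\le\lambda$, there is an event $\mathcal A$ of probability at least $1-4\rho/\lambda$ such that*

$$\mathbb E[\mathbf 1_{\mathcal A}\Delta(\hat g)]\le C\big(\lambda+w\sqrt\rho\big).$$

*Remark 3.* Theorem 5 is not restricted to kernels. Suppose all $f_P$ lie in an arbitrary class $\mathcal G$ of functions bounded by one. Suppose a local learner returns $\tilde f\in\mathcal G$ with $\|\tilde f-f_P\|\le\epsilon$, except with probability $1/(2\sqrt N)$ for each $P$. Then $\{f\in\mathcal G:\|f-\tilde f\|\le\epsilon\}$ satisfies (4): take $f^\circ=f_P$ when possible, and $f^\circ=\tilde f$ otherwise. Its width is a local Rademacher complexity. If this is $O(\epsilon^2)$, as in the usual fixed point condition, the local errors contribute $O(\epsilon^2\sqrt\rho)$.

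The proof also uses no property of $\phi',\phi''$ except that they are bounded, unbiased for $\phi$, conditionally i.i.d., and conditionally independent of the labeled sample. With known marginals it therefore covers every bounded nonlinear feature map $\phi$.

Combining Theorem 5 with Lemma 4 gives the upper bound.

**Theorem 6 (Upper bound).** *Assume (A1)–(A4) and $\lambda_*\le1$. For $0<\delta<1$, run the algorithm with $\lambda=8c_2\lambda_*/\delta$. Then, with probability at least $1-\delta$,*

$$\Delta(\hat g)\le C\delta^{-2}\lambda_*.$$

**Theorem 7 (Lower bound).** *Let $a\in[0,1]$, $c\in[0,1/2]$, $N\ge4$, $(100nN)^4\le M\le e^n$ and $m\ge\lambda_*^{-c}$. There are a family $\mathcal K$ and a map $\psi$ on $\mathcal X=[0,1]$ with the following property. For every algorithm using $N$ domains with $n$ labeled examples each, there is an environment satisfying (A1)–(A4), with $\kappa=R=2$, $c_1=1$ and $c_2=66$, for which*

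$$\mathbb P\big(\Delta(\hat g)\ge10^{-6}\lambda_*\big)\ge1/8.$$

*This holds even if the algorithm is given the source marginals exactly.*

*Remark 4.* The range $c\le1/2$ is the full range for exact mean embeddings under (A1). Indeed, $T=\Psi\,\mathbb E[p_P\otimes p_P]\,\Psi^*$, where $\Psi p=\int\psi p\,d\nu$ has Hilbert–Schmidt norm at most one. Hence $\operatorname{Tr}T^{1/2}\le\sqrt\kappa$ and $\operatorname{Tr}TT_\lambda^{-1}\le\sqrt{\kappa/\lambda}$.

## 6 Examples

In both examples, all marginals equal the Lebesgue measure on $[0,1]$ and $\psi\equiv1$. Thus $c=0$, and the task is to learn the mean of $f_P$.

**Few kernels.** The family in Theorem 7 is large and random. Up to logarithms, the same effect occurs for one histogram kernel modulated at $O(\sqrt N)$ frequencies.

**Proposition 8.** *Let $N\ge n^a$. There is an explicit family of at most $8\sqrt N$ kernels such that every algorithm has*

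$$\Delta(\hat g)\ge n^{-1+a/2}N^{-1/2}/200$$

*with probability at least $1/6$, for some environment satisfying (A3) with $c_1=1$.*

**State-of-the-art baselines.** Let $r_1,r_2,\dots$ be the Rademacher functions and $\mathcal K=\{r_j\otimes r_j:j\le M\}$, with $(100nN)^4\le M\le e^n$. Here $a=0$, and Theorem 6 gives the rate $1/N+\log(M)/(n\sqrt N)$.

**Proposition 9.** *In the worst case over environments satisfying (A3) for this family:*

(i) *Every estimator $\frac1N\sum_i\mathsf A(\mathbf z^{(i)})$ has expected excess risk at least $\log(M)/(20n)$. The local learner $\mathsf A$ is arbitrary and may depend on $N$.*

(ii) *Marginal transfer with any fixed kernel has expected excess risk at least $1/8$.*

For $\psi\equiv1$, the two-step algorithm of Section 2.2 has the form in (i), whatever rule selects the local kernels and regularization parameters. So a better local learner cannot make it optimal.

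## 7 Conclusion and Future Work

We determined the minimax rate of domain generalization by functional regression when each domain's kernel must be learned. The optimal algorithm postpones all local choices to one joint validation step.

The results are statistical. Step 3 is a nonconvex search, we do not give an efficient implementation, and the tuning uses the constants in the assumptions. The upper bound holds for all $M$ and $m$, but we have not shown it to be sharp for very small kernel families or for $m<\lambda_*^{-c}$.

## 8 Proofs

### Proofs of Lemmas 2 and 3

For $W_i=V_i-\mathbb EV_i$, expansion gives $\mathbb E|\sum_iW_i|^4\le N\mathbb E|W_1|^4+3N^2(\mathbb E|W_1|^2)^2$. After division by $N^4$, this is at most $4K^4\rho/(N^2\lambda)+3K^4\rho^2$. Lemma 2 follows from $N^2\lambda\ge1/\rho$.

In Lemma 3, Pinsker's inequality bounds the total variation distances by $1/4$, so each sign is wrong with probability at least $3/8$. The fraction $F$ of wrong signs thus satisfies $\frac38\le\mathbb EF\le\frac14+\frac34\mathbb P(F\ge\frac14)$. ∎

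### Proof of Lemma 4

**Step 1: An unbiased function.** Fix $P$, write $f=f_P$, and take $k$ with $\|f\|_k\le1$. Put $K_x=k(\cdot,x)$. Let $\Sigma_P$ and $\hat\Sigma$ be the covariance operators of $k$ under $P_{\mathcal X}$ and under the first $n$ inputs. The formula for ridge regression gives $\hat f_k+h=f+e$, where

$$h=u(\hat\Sigma+u)^{-1}f,\qquad e=(\hat\Sigma+u)^{-1}\frac1n\sum_{j\le n}(y_j-f(x_j))K_{x_j}.$$

Given the inputs, $e(x)$ is a weighted sum of independent centered variables with ranges of length two. The squared weights sum to

$$\tfrac1n\big\langle K_x,(\hat\Sigma+u)^{-2}\hat\Sigma K_x\big\rangle_k\le\frac1{4nu}.$$

Thus $\mathbb Ee(x)=0$, and Hoeffding's inequality gives $\mathbb P(|e(x)|>t)\le2\exp(-2nut^2)$. Since $|f|\le1$,

$$\big|\mathbb E\,[f+e](x)-f(x)\big|\le\mathbb E(|e(x)|-1)_+\le\exp(-2nu).\tag{5}$$

**Step 2: Membership.** Each of the following three statements fails with probability at most $\exp(-3L)$.

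First, $\Sigma_P+u\preceq4(\hat\Sigma+u)$, by Lemma 1(ii). We always have $\|h\|_k\le1$, and on this event

$$\|h\|^2\le\kappa\langle h,\Sigma_Ph\rangle_k\le4\kappa\langle h,(\hat\Sigma+u)h\rangle_k\le4\kappa u.$$

Second, the norm $Z=\|(\Sigma_P+u)^{-1/2}\frac1n\sum_j(y_j-f(x_j))K_{x_j}\|_k$ is at most $C\sqrt v$. This is Lemma 1(i) with $\mathbb EZ^2\le\kappa\gamma_k(u)/n$, $\sigma^2=1/n$ and $b=2/(n\sqrt u)$. Together with the first statement, it gives $\|e\|\le4\sqrt\kappa Z\le C\sqrt v$. Hence $\|[\hat f_k]-f\|\le\|h\|+\|e\|\le C\sqrt v$.

Third,

$$\|\tilde f-f\|^2_{L^2(P_{\mathcal X})}\le3\|[\hat f_k]-f\|^2_{L^2(P_{\mathcal X})}+CL/n.$$

This follows from Bernstein's inequality on the held-out examples and a union bound over $\mathcal K$. Indeed, the excess squared loss of each clipped fit is bounded, and its variance is at most a constant times its mean.

If all three statements hold and $C_0$ is large, then $[f+e]=[\hat f_k+h]$ belongs to the set (2). In that case put $f^\circ=[f+e]$. Otherwise put $f^\circ=\tilde f$, which always belongs to the set. By (5), the bias is at most $13\exp(-3L)\le N^{-1/2}$.

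**Step 3: Width.** Fix the labeled sample, and take weights and points as in the definition of $w_n$. For each kernel $k$ retained in (2), let

$$Z_k=\sup_h\sum_j\sigma_j\alpha_j\big([\hat f_k+h]-\tilde f\big)(x_j),$$

with $h$ as in (2). Subtracting $\tilde f$ does not change the expected supremum, so it suffices to bound $\mathbb E\max_kZ_k$.

Let $\Sigma_\nu$ be the covariance operator of $k$ under $\nu$. Every admissible $h$ satisfies $\|(\Sigma_\nu+u)^{1/2}h\|_k^2\le5\kappa u$. Contraction and the Cauchy–Schwarz inequality give

$$\mathbb EZ_k\le\sqrt{5\kappa u}\ \mathbb E\Big\|\sum_j\sigma_j\alpha_j(\Sigma_\nu+u)^{-1/2}K_{x_j}\Big\|_k\le\kappa\sqrt{5u\gamma_k(u)/n}.$$

The functions in $Z_k$ are bounded by four and have squared norm at most $Cv$. Apply Lemma 1(i) with $\sigma^2=Cv/n$ and $b=4/n$, take a union bound over $k$, and integrate the tail. This yields

$$\mathbb E\max_kZ_k\le C\Big(\sqrt{u^{1-a}/n}+\sqrt{vL/n}+L/n\Big)\le C\eta.\qquad∎$$

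### Proof of Theorem 5

We write $\Delta(\beta)$ for the excess risk of the model with slope $\beta$. Note that $|\phi'|_*^2\le1/\lambda$, that $\mathbb E|\phi'|_*^2=\operatorname{Tr}Q_\lambda\le N\rho$, and that $\rho\ge1/N$. For fixed $z\in H$,

$$\mathbb E\langle z,\phi^+\rangle^2+\mathbb E\langle z,\phi^-\rangle^2=\mathbb E\langle z,\phi'\rangle^2\le\|Q_\lambda\|_{\rm op}|z|_\lambda^2.\tag{6}$$

**Step 1: The event $\mathcal A$.** Since $\mathbb E\hat T=T$,

$$\mathbb E\big\|T_\lambda^{-1/2}(\hat T-T)T_\lambda^{-1/2}\big\|_{\rm HS}^2\le\tfrac1N\mathbb E|\phi'|_*^2|\phi''|_*^2\le\rho/\lambda.$$

Let $\mathcal A$ be the event that this norm is at most $1/2$. It depends only on the first $N$ domains and has probability at least $1-4\rho/\lambda$. On $\mathcal A$, a Neumann series shows that $\hat T+\lambda$ is invertible, with

$$|Az|_\lambda\le2|z|_*,\qquad\|A\|_{\rm op}\le2/\lambda.\tag{7}$$

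**Step 2: Cost of the joint selection.** For fixed $\beta$, let $\bar J(\beta)$ be the expectation of $J(\beta)$ over the labeled validation examples, with everything else held fixed. Put $W_{li}^\pm=\frac1N\langle A\phi_i',\phi_l^\pm\rangle$, so that $\langle\beta_{\mathbf f}(x),\phi_l^\pm\rangle=\sum_iW_{li}^\pm f_i(x)$.

The loss $\ell$ is $2(B+1)$-Lipschitz. Conditionally on everything except the labeled validation examples, symmetrization and contraction give

$$\mathbb E\sup_{\mathbf f}(\bar J-J)(\beta_{\mathbf f})\le C\sum_\pm\sum_i\mathbb E\sup_{f\in\mathcal F_i}\frac1{Nn}\sum_{l,j}\sigma_{lj}W_{li}^\pm f(x_{lj})\le\frac{Cw}N\sum_\pm\sum_i\|W_{\cdot i}^\pm\|_2.$$

The supremum splits over $i$ because $\mathbf f$ ranges over a product set. The last inequality uses the admissible weights $\alpha_{lj}=W_{li}^\pm/(n\|W_{\cdot i}^\pm\|_2)$. By (6) and (7),

$$\mathbb E\big[\mathbf 1_{\mathcal A}\|W_{\cdot i}^\pm\|_2^2\big]\le4\|Q_\lambda\|_{\rm op}\operatorname{Tr}(Q_\lambda)/N\le4\rho.$$

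Let $\beta^\circ$ be the slope for the choice $(f_1^\circ,\dots,f_N^\circ)$. We have $J(\hat\beta)\le J(\beta^\circ)$, and $(J-\bar J)(\beta^\circ)$ is conditionally centered. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal A}(\bar J(\hat\beta)-\bar J(\beta^\circ))\big]\le Cw\sqrt\rho.\tag{8}$$

**Step 3: Reduction to a quadratic loss.** Define

$$\mathcal L(\beta)=\frac1N\sum_l\int(\langle\beta(x),\phi_l'\rangle-y)(\langle\beta(x),\phi_l''\rangle-y)\,dP^{(l)}(x,y).$$

Its integrand equals $(\langle\beta,\phi_l^+\rangle-y)^2-\langle\beta,\phi_l^-\rangle^2$. Therefore $\bar J(\beta)=\mathcal L(\beta)+\lambda\int|\beta|^4d\nu+\Omega(\beta)$, where $\Omega(\beta)$ is the average over $l$ of

$$\kappa\int(|\langle\beta,\phi_l^+\rangle|-B)_+^2d\nu-\int(|\langle\beta,\phi_l^+\rangle-y|-B-1)_+^2dP^{(l)}+\int(|\langle\beta,\phi_l^-\rangle|-B-1)_+^2dP^{(l)}.$$

By (A1) and $|y|\le1$,

$$0\le\Omega(\beta)\le\frac\kappa N\sum_l\sum_\pm\int(|\langle\beta,\phi_l^\pm\rangle|-B)_+^2\,d\nu.\tag{9}$$

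Put $\theta=\beta-\beta^*$ and $p_l=p_{P^{(l)}}$. Expanding the product gives

$$\mathcal L(\beta)-\mathcal L(\beta^*)=\int\big(\langle\theta(x),\hat T_x\theta(x)\rangle-\langle\theta(x),\zeta_x\rangle\big)d\nu(x),$$

where $\hat T_xz=\frac1N\sum_lp_l(x)\langle z,\phi_l''\rangle\phi_l'$ and

$$\zeta_x=\frac1N\sum_lp_l(x)\Big((f_{P^{(l)}}(x)-\langle\beta^*(x),\phi_l''\rangle)\phi_l'+(f_{P^{(l)}}(x)-\langle\beta^*(x),\phi_l'\rangle)\phi_l''\Big).$$

Since $p_P$ and $\phi$ are functions of $P_{\mathcal X}$, Eq. (1) gives $\mathbb E\zeta_x=0$. The operator $T_x=\mathbb E\hat T_x=\mathbb E[p_P(x)\phi\otimes\phi]$ satisfies $T/\kappa\preceq T_x\preceq\kappa T$, and $\Delta(\beta)=\int\langle\theta,T_x\theta\rangle d\nu$.

**Step 4: A lower bound for $\bar J$.** Let $U_x=\|T_\lambda^{-1/2}(\hat T_x-T_x)\|_{\rm HS}$ and $V_x=\lambda+\kappa U_x^2$. Using $|\theta|_\lambda^2\le\kappa\langle\theta,T_x\theta\rangle+\lambda|\theta|^2$ and Young's inequality, we obtain at every $x$

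$$\begin{aligned}\langle\theta,\hat T_x\theta\rangle-\langle\theta,\zeta_x\rangle&\ge\langle\theta,T_x\theta\rangle-|\theta|_\lambda(U_x|\theta|+|\zeta_x|_*)\\&\ge\tfrac12\langle\theta,T_x\theta\rangle-V_x|\theta|^2-\kappa|\zeta_x|_*^2.\end{aligned}$$

Moreover, $V_x|\theta|^2\le2V_x(|\beta|^2+R^2)\le\lambda|\beta|^4+V_x^2/\lambda+2R^2V_x$. Since $\Omega\ge0$, all bounded slopes $\beta$ simultaneously satisfy

$$\bar J(\beta)-\mathcal L(\beta^*)\ge\tfrac12\Delta(\beta)-\int\big(V_x^2/\lambda+2R^2V_x+\kappa|\zeta_x|_*^2\big)d\nu.\tag{10}$$

Lemma 2 gives $\mathbb EU_x^4+\mathbb E|\zeta_x|_*^4\le C\rho^2$. As $\rho\le\lambda$, the integral in (10) has expectation at most $C\lambda$.

**Step 5: An upper bound at $\beta^\circ$.** On $\mathcal A$, we have $\beta^\circ=\beta^*-\lambda A\beta^*+A\xi$, where

$$\xi(x)=\frac1N\sum_{i\le N}\big(f_i^\circ(x)-\langle\beta^*(x),\phi_i''\rangle\big)\phi_i'.$$

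By conditional independence and (1), $\mathbb E\xi(x)=\mathbb E[b_P(x)\phi]$, where $b_P$ is the bias in (4). The Cauchy–Schwarz inequality gives $|\mathbb E\xi(x)|_*^2\le\mathbb Eb_P(x)^2\le1/N$. Computing the variance and applying Lemma 2, we get

$$\mathbb E|\xi(x)|_*^2\le C(1+\operatorname{Tr}Q_\lambda)/N,\qquad\mathbb E|\xi(x)|_*^4\le C\rho^2.$$

By (7), $|\beta^*-\lambda A\beta^*|\le3R=B$. Consequently, on $\mathcal A$,

$$\Delta(\beta^\circ)\le8\kappa\int(|\xi|_*^2+\lambda R^2)\,d\nu,\qquad|\beta^\circ|\le B+2\lambda^{-1/2}|\xi|_*.$$

Also, $(|\langle\beta^\circ,\phi_l^\pm\rangle|-B)_+\le|\langle A\xi,\phi_l^\pm\rangle|$. By (6), (7) and (9), the expectation of $\Omega(\beta^\circ)$ over the validation domains is therefore at most $4\kappa\|Q_\lambda\|_{\rm op}\int|\xi|_*^2d\nu$. The corresponding expectation of $\mathcal L(\beta^\circ)-\mathcal L(\beta^*)$ is $\Delta(\beta^\circ)$. Together these bounds give

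$$\mathbb E\big[\mathbf 1_{\mathcal A}(\bar J(\beta^\circ)-\mathcal L(\beta^*))\big]\le C(\lambda+\rho+\rho^2/\lambda)\le C\lambda.\tag{11}$$

Apply (10) to $\hat\beta$, and add (8) and (11). ∎

### Proof of Theorem 6

Put $\rho_*=\lambda_*^{-c}/N$. By (3),

$$\max\{\rho_*,\ \eta\sqrt{\rho_*}\}=\lambda_*.\tag{12}$$

Since $c_2\ge\Gamma(1)\ge1$, we have $\lambda\ge\lambda_*$. Thus $\rho=c_2\rho_*$ satisfies $\Gamma(\lambda)/N\le\rho\le\delta\lambda/8$. Theorem 5 and Lemma 4 give $\mathbb P(\mathcal A)\ge1-\delta/2$ and $\mathbb E[\mathbf 1_{\mathcal A}\Delta(\hat g)]\le C\lambda_*/\delta$. Markov's inequality completes the proof. ∎

### Proof of Theorem 7

Let $\nu$ be the Lebesgue measure. Labels are $\pm1$, so a domain is determined by its marginal and regression function. The hypotheses imply $\eta\le2$ and $\lambda_*\le1$.

**Step 1: Marginals and embeddings.** Put $d=\lceil\lambda_*^{-c}\rceil\le N$, $\rho=d/N$ and $t=\lambda_*/16$. By (12),

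$$\lambda_*\le\max\{\rho,\ \eta\sqrt\rho\}\le2\lambda_*.\tag{13}$$

Each domain has a uniform type $l\in\{1,\dots,d\}$ and input density $1+r_l/2$. We reveal the types to the learner. Let $\psi=2\sqrt{dt}\,(r_1,\dots,r_d)$, so that $|\psi|^2=4d^2t\le\lambda_*^{1-2c}\le1$. The embedding of type $l$ is $\sqrt{dt}$ times the $l$-th unit vector. Hence $T=tI$ and, since $m\ge d$,

$$\mathbb E[\phi'\otimes\phi']\preceq t(1+4d/m)I\preceq5tI.$$

It follows that $\Gamma(\lambda)\le6(1+5d(t/\lambda)^c)\le66\lambda^{-c}$ for $\lambda\le1$.

Let $g_l$ be the mean of $f_P$ over domains of type $l$. Eq. (1) holds with $\beta^*=(g_1,\dots,g_d)/\sqrt{dt}$. Thus (A2) holds with $R=2$ whenever $g_l^2\le\lambda_*/4$ everywhere, for all $l$.

In both constructions below, $[0,1]$ is divided into equal cells. On each cell, $g_l$ is constant, its sign is a coordinate of a sign vector $\omega$, and

$$\lambda_*/12800\le g_l^2\le\lambda_*/4.\tag{14}$$

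Estimate each coordinate by the sign of the integral of the learner's type-$l$ predictor over that cell. If a quarter of these signs are wrong, Jensen's inequality and (A1) give $\Delta(\hat g)\ge\frac18\lambda_*/12800\ge10^{-6}\lambda_*$.

**Step 2: The case $\eta\le16\sqrt\rho$.** Here $\lambda_*/16\le\rho\le2\lambda_*$. Use one cell and the kernel $k\equiv1$. In a domain of type $l$, let $f_P\equiv\varepsilon/2$, where $\varepsilon$ is a random sign with mean $\omega_l\mu$ and $\mu=\sqrt\rho/8$. Then $g_l^2=\rho/256$, so (14) holds. Even if $\varepsilon$ is observed, flipping $\omega_l$ gives total divergence at most $(N/d)\cdot4\mu^2/(1-\mu^2)\le1/8$. Lemma 3 settles this case.

**Step 3: Parameters for the case $\eta>16\sqrt\rho$.** Put

$$s=\lfloor\tfrac14\log M\rfloor,\qquad\tau=s/n,\qquad D=\max\{s,\lfloor\tau^{-a}\rfloor\},\qquad q=\big\lceil7\sqrt{s/(\rho D)}\big\rceil.$$

We have $L/8\le s\le L$, $\tau\le1/4$ and $D\le n$. Consequently $\eta/16\le\sqrt{sD}/n\le\eta$. In particular $sD/n^2>\rho$, so $s>\rho D$ and $q\le8\sqrt{s/(\rho D)}$. With (13), this gives

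$$\lambda_*/128\le\tau/q\le2\lambda_*/7.\tag{15}$$

Divide $[0,1]$ into $D$ equal blocks of $q$ equal cells each. For each type $l$ and block $b$, take $\omega_{lb}\in\{\pm1\}^q$ and define the odd function

$$\varphi_{lb}(z)=\tfrac12\sin\big(\langle\omega_{lb},z\rangle/\sqrt q\big),\qquad z\in\{\pm1\}^q.$$

A domain of type $l$ first draws a *pattern* $\xi=(\xi_b)_b\in\{\pm1\}^{Dq}$. It then draws independent signs $\varepsilon_b$ with means $\varphi_{lb}(\xi_b)$. Its regression function equals $\sqrt\tau\,\varepsilon_b\xi_{bi}$ on cell $i$ of block $b$.

**Step 4: Uniform patterns.** Suppose first that $\xi$ is uniform on the whole cube. The vectors $z_b=\varepsilon_b\xi_b$ are then independent, with densities $1+\varphi_{lb}$ relative to the uniform law. The addition formula for the sine gives $\mathbb Ez_{bi}=\mu\,\omega_{lbi}$, where

$$\mu=\tfrac12\sin(q^{-1/2})\cos^{q-1}(q^{-1/2})\in\Big[\frac1{5\sqrt q},\frac1{2\sqrt q}\Big].\tag{16}$$

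Flip the sign $\omega_{lbi}$, and consider one domain of type $l$, conditionally on its inputs. Only the labels in block $b$ are affected. Let $\mathbb E_0$ refer to the model in which $z=z_b$ is uniform. Relative to that model, these labels have density $1+\mathbb E_0[\varphi_{lb}(z)\mid\text{labels}]\ge1/2$.

The flip changes $\varphi_{lb}(z)$ by $z_i$ times a function of the other coordinates that is bounded by $q^{-1/2}$. Under $\mathbb E_0$, the coordinates of $z$ remain independent given the labels. The $\chi^2$-divergence caused by the flip is therefore at most

$$\frac2q\,\mathbb E_0\big(\mathbb E_0[z_i\mid\text{labels}]\big)^2.$$

Suppose the cell contains $n_i$ inputs, and let $\pi_\pm$ be the laws of their labels given $z_i=\pm1$. The last expectation equals

$$\frac12\sum\frac{(\pi_+-\pi_-)^2}{\pi_++\pi_-}\le\sum(\sqrt{\pi_+}-\sqrt{\pi_-})^2=2\big(1-(1-\tau)^{n_i/2}\big)\le2n_i\tau.$$

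Now $\mathbb En_i\le3n/(2Dq)$, and type $l$ has probability $1/d$. The Kullback–Leibler divergence for all $N$ domains is thus at most $6s/(\rho Dq^2)\le6/49<1/8$. By Lemma 3, every estimator gets a quarter of the signs wrong with probability at least $1/6$.

**Step 5: Reduction to few patterns.** We use the soft covering idea of Wyner (1975). Draw a list of $M_0=\lfloor M^{3/4}\rfloor$ independent uniform patterns, and let each domain choose $\xi$ uniformly from this list.

Fix $\omega$ and a type. Let $\Lambda_\xi$ be the density of a domain's sample given $\xi$, relative to the same inputs with fair random labels. Its second moment under this reference law is at most $(1+\tau)^n\le e^s$. The average of $\Lambda_\xi$ over the list therefore differs from its average over the cube by at most $\sqrt{e^s/M_0}$ in expected $L^1$ norm. For all $N$ domains, the expected total variation distance from the model of Step 4 is at most $\frac N2\sqrt{e^s/M_0}\le1/100$.

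On each cell, $g_l/\sqrt\tau$ is an average of $M_0$ independent variables bounded by $1/2$, with mean $\mu\omega_{lbi}$. Call $\omega$ *regular* for the list if all these averages are within $\mu/2$ of their means. By Chebyshev's inequality, (16) and a union bound, regularity fails with probability at most

$$25\,dDq^2/M_0\le1600\,sN/M_0\le1/100.$$

For regular $\omega$, the functions $g_l$ have the signs $\omega_{lbi}$, and (15) and (16) imply (14).

Fix a list for which the total variation distance, averaged over $\omega$, and the fraction of irregular $\omega$ sum to at most $1/50$. For every algorithm, even one that knows the list, there is then a regular $\omega$ for which a quarter of the signs are wrong with probability at least $1/6-1/50>1/8$.

**Step 6: The kernels.** It remains to verify (A3). View patterns as functions on $[0,1]$. If $D>s$, assign to each listed pattern the kernel

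$$k_\xi(x,x')=D\tau\,\xi(x)\xi(x')\,\mathbf 1\{x,x'\text{ lie in the same block}\}.\tag{17}$$

Every regression function with pattern $\xi$ has norm one in this RKHS. Since $D\le\tau^{-a}$, we have $k_\xi(x,x)\le1$ and $\gamma_{k_\xi}(t')=D\tau/(\tau+t')\le(t')^{-a}$ for all $t'>0$.

If $D=s$, there are at most $2^sM_0\le M$ possible regression functions $f$. Use the kernels $f\otimes f$, which satisfy the same bounds. In both cases the family does not depend on $\omega$. ∎

### Proof of Proposition 8

Put $\tau=1/n$, $D=\lfloor n^a\rfloor$ and $q=\lceil7\sqrt{N/D}\rceil\le8\sqrt{N/D}$. Use the kernels (17) with the patterns $\xi_j(x)=r_j(Dx\bmod1)$ for $j\le q$. With probability $1/2$, let $f_P=0$. Otherwise draw $j$ uniformly, and let $f_P=\sqrt\tau\,\omega_{bj}\xi_j$ on block $b$. Labels are $\pm1$.

Relative to fair random labels, the sample densities satisfy $\mathbb E_0\Lambda_f\Lambda_{f'}=(1+\langle f,f'\rangle)^n$, and their mixture is at least $1/2$. Flipping one sign therefore gives, per domain, a $\chi^2$-divergence of at most

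$$q^{-2}\big((1+\tau)^n-(1+\tau-2\tau/D)^n\big)\le6/(Dq^2).$$

The total Kullback–Leibler divergence is below $1/8$, so Lemma 3 applies. The mean of $f_P$ has coefficients $\omega_{bj}\sqrt{\tau/D}/(2q)$ on $Dq$ orthonormal functions. Getting a quarter of their signs wrong costs at least $\tau/(16q)\ge n^{-1+a/2}N^{-1/2}/200$. ∎

### Proof of Proposition 9

Use environments concentrated on one domain, with labels $\pm1$.

(i) Let $s=\lfloor\frac14\log M\rfloor$ and $\tau=s/n\ge\log(M)/(5n)$. If $f_P=0$, the expected excess risk is at least $\mathbb E_0\|\mathsf A\|^2/N$. Suppose this is below $\tau/4$. By Bessel's inequality, some $j\le M$ satisfies $\mathbb E_0\langle\mathsf A,r_j\rangle^2\le N\tau/(4M)$. For $f_P=\sqrt\tau\,r_j$, a change of measure as in Derumigny and Schmidt-Hieber (2023) gives

$$|\mathbb E\langle\mathsf A,r_j\rangle|\le\sqrt{(1+\tau)^nN\tau/(4M)}\le\sqrt\tau/2.$$

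The squared bias of the average is then at least $\tau/4$.

(ii) By the representer theorem, the target predictor lies in a space of dimension at most $Nn$ that depends only on the inputs. Let $\Pi$ be the orthogonal projection onto this space. Since $\sum_j\|\Pi r_j\|^2\le Nn$, some $j$ satisfies $\mathbb E\|\Pi r_j\|^2\le Nn/M\le1/2$. For $f_P=r_j/2$, the expected excess risk is at least $1/8$. ∎
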